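# DIFFUSIONS WITH $k$-WISE INDEPENDENT MEASUREMENT ERRORS. OPTIMAL CONFIDENCE INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A driftless diffusion is sampled at the times $i/n$ with $\mathcal N(0,\rho_n)$ errors, and the family formed by the path and the errors is only assumed to be $k$-wise independent. The diffusion coefficient is bounded, nondegenerate, Lipschitz and uniformly increasing in the unknown parameter. The variance $\rho_n$ is bounded and not too small, for instance constant. For every $k\ge2$, every small $\alpha$ and all large $n$, we determine the length of the shortest fixed-length confidence interval of level $1-\alpha$, up to a factor independent of $n$ and $\alpha$. For $k=2$ and $3$ its order in $n$ is $(\rho_n/n)^{1/6}$ and $(\rho_n/n)^{1/5}$. For $k\ge4$ the rate $(\rho_n/n)^{1/4}$ of Gloter and Jacod survives, but their Gaussian tails do not: the dependence on $\alpha$ is polynomial, with an exponent and a logarithmic factor whose form depends on whether $4$ divides $k$.

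**Mathematics Subject Classification.** 60J60, 62C20, 62F25, 62M05.

## 1. INTRODUCTION AND RESULTS

**1)** Gloter and Jacod [6] estimate a parameter of the diffusion coefficient from observations with independent Gaussian errors of variance $\rho_n$. When $n\rho_n\to\infty$, their estimators have the rate $u_n=(\rho_n/n)^{1/4}$ and a mixed Gaussian limit. This is optimal for Gaussian martingales [5]; further lower bounds with independent errors are in [12, 16]. Remark 5 of [6] suggests that normality of the errors is inessential. Here we keep normality and the known variance, and ask how far *independence* can be relaxed.

Under mixing conditions, the rate $n^{-1/4}$ and a central limit theorem remain available [7, 9]. In the other direction, $k$-wise independence does not imply the central limit theorem for sums [3]. That is a statement about one statistic, and it leaves open whether a better estimator could restore the lost accuracy. Our lower bounds apply to all estimators, and they are attained.

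**2)** Let $\Theta$ be a compact interval with nonempty interior, and let $P_\theta$ be the law of the solution of
$$dX_t=\sqrt{c(\theta,t,X_t)}\,dW_t,\qquad t\in[0,1],\tag{1.1}$$
with an arbitrary initial law not depending on $\theta$.

**Hypothesis (HU):** The function $c$ is continuously differentiable in $\theta$, with derivative $\dot c$. For some $\varepsilon>0$, both $c$ and $\dot c$ take their values in $[\varepsilon,1/\varepsilon]$. Moreover $c$ is Lipschitz in $(t,x)$ and $\dot c$ is Lipschitz in $x$, uniformly in the other variables.

An example is $c=\theta\sigma(t,x)^2$ with $\Theta\subset(0,\infty)$ and $\sigma$ Lipschitz, bounded and bounded away from $0$. Under (HU) the information $I(\theta)=\int_0^1\dot c^2/(8c^{3/2})\,dt$ of [6] is bounded below, so the limit law of [6] has Gaussian tails.

The observations are
$$Y_i=X_{i/n}+\sqrt{\rho_n}\,U_i,\qquad i=0,\dots,n.\tag{1.2}$$
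Let $\mathcal P_{n,k}(\theta)$ be the set of laws of $(X,U_0,\dots,U_n)$ such that:

- $X$ has the law $P_\theta$ and each $U_i$ is $\mathcal N(0,1)$;
- any $k$ of the $n+2$ random elements $X,U_0,\dots,U_n$ are independent.

The whole path $X$ counts as one element. We write $P^{\rm ind}_{n,\theta}$ for the law under which all the elements are independent.

**Hypothesis (HN$_k$):** The known sequence $\rho_n$ is bounded, and
$$n\rho_n^2\to\infty\ \text{ if }k=2,\qquad n\rho_n^4\to\infty\ \text{ if }k=3,\qquad n\rho_n\to\infty\ \text{ if }k\ge4 .$$

A constant $\rho_n>0$ is always allowed. For $k\geq4$ this hypothesis is Case 3 of [6].

**3)** We measure accuracy by the minimax quantile (see [11] for this notion)
$$R_{n,k}(\alpha)=\inf\Big\{r:\ \text{some estimator has }\sup_{\theta\in\Theta}\ \sup_{P\in\mathcal P_{n,k}(\theta)}P(|\hat\theta_n-\theta|>r)\le\alpha\Big\}.$$
With $\ell=\log(1/\alpha)$ and $q=\lfloor k/4\rfloor$, set
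$$v_n(\alpha)=\begin{cases}
(\rho_n/n)^{1/6}\ \alpha^{-1/6}\ \ell^{1/3}&\text{if }k=2,\\
(\rho_n/n)^{1/5}\ \alpha^{-1/5}\ \ell^{2/5}&\text{if }k=3,\\
(\rho_n/n)^{1/4}\ \alpha^{-1/(2k-4)}\ \ell^{1/4}&\text{if }4\text{ divides }k,\\
(\rho_n/n)^{1/4}\ \alpha^{-1/(8q)}\ \ell^{3/8}&\text{for all other }k\ge5.
\end{cases}\tag{1.3}$$

**Theorem 1.1.** *Let $k\ge2$ and assume (HU) and (HN$_k$). There are $C$ and $\alpha_0>0$, depending only on $k$ and the constants in (HU), such that for each $\alpha\in(0,\alpha_0]$ and all large $n$,*
$$C^{-1}v_n(\alpha)\le R_{n,k}(\alpha)\le C\,v_n(\alpha).$$

The lower bound is local, and one of its two hypotheses has fully independent errors.

**Theorem 1.2.** *Under the same assumptions there are $\eta,\alpha_0>0$, depending only on $k$ and the constants in (HU), with the following property. Let $\theta$ be interior to $\Theta$, let $\alpha\in(0,\alpha_0]$, and put $\theta'=\theta+2\eta v_n(\alpha)$. For all large $n$ there is $P_n\in\mathcal P_{n,k}(\theta)$ such that every estimator satisfies*
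$$P_n\big(|\hat\theta_n-\theta|\ge\eta v_n(\alpha)\big)>\alpha\quad\text{or}\quad P^{\rm ind}_{n,\theta'}\big(|\hat\theta_n-\theta'|\ge\eta v_n(\alpha)\big)>\alpha.\tag{1.4}$$

**Remarks.** 1) For constant $\rho_n$, the rate $n^{-1/4}$ is attainable exactly when $k\ge4$. The rates $n^{-1/6}$ and $n^{-1/5}$ are familiar as those of the two-scales estimator [17] and of nonnegative realised kernels [2]. Here they cannot be improved.

2) For $k\ge4$, write the power of $\alpha$ in (1.3) as $\alpha^{-1/p_k}$. Then
$$p_4,p_5,\dots,p_{12}=4,\ 8,\ 8,\ 8,\ 12,\ 16,\ 16,\ 16,\ 20 .$$
Thus $7$-wise independence gives the same order as $5$-wise independence. For every $p\ge p_k$, the minimax risk for the loss $|(\hat\theta_n-\theta)/u_n|^p$ tends to infinity.

3) No finite $k\ge4$ preserves the limit theorem of [6]. Suppose that with independent errors an estimator is regular at an interior point $\theta$, with the limit law of [6]. Then it fails to have this limit along some sequence $P_n\in\mathcal P_{n,k}(\theta)$.

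4) Suppose that $c$ does not depend on $x$ and that $k\ge3$ is not a multiple of $4$. Then in our construction the entire error vector is independent of $X$, so the loss is not caused by endogeneity.

5) The level $\alpha$ is fixed before $n\to\infty$, and our estimators depend on $\alpha$. We do not treat the smaller variances excluded by (HN$_k$).

The arithmetic in (1.3) comes from two ways in which the errors can imitate a larger $\theta$.

- They can acquire a *mean* depending on $X$. This is restrained by the even conditional moments of linear forms in the errors, which are prescribed up to order $2\lfloor(k-1)/2\rfloor$.
- They can acquire an extra *covariance*. This is restrained by the even moments of quadratic forms, which are prescribed up to order $2\lfloor k/4\rfloor$.

For $k\ge4$, the first mechanism is the more harmful one exactly when $4$ divides $k$.

Section 2 gives the estimators, and Section 3 builds the two mechanisms. Sections 4 and 5 turn them into exactly $k$-wise independent errors. The theorems and Remarks 2–4 are proved in Section 6.

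Throughout, $\alpha<1/16$, and we write $\rho=\rho_n$, $v=v_n(\alpha)$ and $N=\sqrt{n/\rho}$. Constants $C$ depend only on $k$ and the constants in (HU). Limits are taken as $n\to\infty$ with $\alpha$ and $\eta$ fixed. By (1.3) and (HN$_k$),
$$v\to0,\qquad nv^2\to\infty,\qquad\text{and}\quad nv^4\to\infty\ \text{ if }k\le3.\tag{1.5}$$

## 2. CONSTRUCTION OF ESTIMATORS

We use pre-averaging, as in [15], with a block length tuned to $k$ and $\alpha$. Put
$$L=\lfloor nv^2/\ell\rfloor,\quad J=\lfloor n/L\rfloor,\quad \Delta=L/n,\quad \tau^2=\rho/L,\quad\kappa=\frac{2L^2+1}{3L^2}.$$
By (1.5),
$$J\sim\frac1\Delta\sim\frac{\ell}{v^2}\to\infty,\qquad \tau\sim\frac{\sqrt\ell}{Nv}.\tag{2.1}$$
For $0\le m<J$, let $\bar Y_m,\bar X_m,\bar U_m$ be the averages of $Y_i,X_{i/n},U_i$ over $mL\le i<(m+1)L$. Set
$$\hat C=\frac1\kappa\sum_{m=1}^{J-1}\big((\bar Y_m-\bar Y_{m-1})^2-2\tau^2\big),\qquad 
\hat\Gamma(\zeta)=\Delta\sum_{m=1}^{J-1}c\big(\zeta,(m-1)\Delta,\bar Y_{m-1}\big).$$
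Let $\hat\theta_n$ minimize $|\hat\Gamma(\zeta)-\hat C|$ over $\zeta\in\Theta$.

**Proposition 2.1.** *For all large $n$ we have $P(|\hat\theta_n-\theta|>Cv)\le\alpha$ for every $\theta\in\Theta$ and $P\in\mathcal P_{n,k}(\theta)$.*

*Proof.* The derivative of $\hat\Gamma$ is at least $\varepsilon/2$, so $|\hat\theta_n-\theta|\le C|\hat C-\hat\Gamma(\theta)|$. Put
$$x_m=\bar X_m-\bar X_{m-1},\quad e_m=\sqrt\rho\,(\bar U_m-\bar U_{m-1}),\quad z_m=\frac{x_m^2}{\kappa}-\Delta\, c\big(\theta,(m-1)\Delta,\bar X_{m-1}\big).$$
Then $|\hat\theta_n-\theta|\le C(|S_1|+|S_2|+|S_3|+S_4)$, where
$$S_1=\sum z_m,\quad S_2=\sum x_me_m,\quad S_3=\sum(e_m^2-2\tau^2),\quad S_4=\Big(\Delta\sum\rho\,\bar U_{m-1}^2\Big)^{1/2}.$$
We bound each term by $Cv$, discarding a set of probability at most $\alpha/4$ for each.

1) We have $x_m=\int w_m\,dX$ for a deterministic function $0\le w_m\le1$, supported by $[(m-1)\Delta,(m+1)\Delta]$ and with $\int w_m^2=\kappa\Delta$. Let $(\mathcal F_t)$ be the filtration of $X$. Then $z_m$ is $\mathcal F_{(m+1)\Delta}$-measurable, and (HU) gives
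$$|E(z_m\mid\mathcal F_{(m-1)\Delta})|\le C\Delta^{3/2},\qquad E\big(e^{|z_m|/(C\Delta)}\mid\mathcal F_{(m-1)\Delta}\big)\le2 .$$
After conditional centering, $z_m/\Delta$ therefore has a conditional Laplace transform at most $e^{C\lambda^2}$ for $|\lambda|\le1/C$. Apply Chernoff's bound with $\lambda=\pm\sqrt{\ell/J}$, separately to odd and even $m$. We obtain an event $\Omega_n\in\sigma(X)$, of probability at least $1-\alpha/4$, on which $|S_1|\le C\sqrt{\ell\Delta}\le Cv$. On $\Omega_n$ we then also have $\sum x_m^2\le C$.

2) Let $k\ge3$ and $p=2\lfloor(k-1)/2\rfloor$. The conditional moment $E(S_2^p\mid X)$ is the same as with independent errors, so it is at most $C\tau^p$ on $\Omega_n$. Outside a further set of probability $\alpha/4$,
$$|S_2|\le C\tau\alpha^{-1/p}\le Cv\,\frac{\ell^{1/2}\alpha^{-1/p}}{Nv^2}\le Cv .$$
For the last inequality, note that $Nv^2\to\infty$ if $k=3$, that $p=k-2$ if $4$ divides $k$, and that $p\ge4q$ otherwise.

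3) Let $k\ge4$. Since $S_3^{2q}$ is a polynomial of degree $4q\le k$ in the errors, its expectation is the same as with independent errors. By equivalence of moments for Gaussian quadratic forms, it is at most $C(J\tau^4)^q$. Outside a set of probability $\alpha/4$, (2.1) and (1.3) give
$$|S_3|\le C\sqrt J\,\tau^2\alpha^{-1/(2q)}\le Cv\,\frac{\ell^{3/2}\alpha^{-1/(2q)}}{(Nv^2)^2}\le Cv.$$
Next, $S_4^2/\tau^2$ has mean at most $1$ and variance at most $C/J$. So $S_4\le2\tau\le Cv$ with probability tending uniformly to $1$.

4) Let $k\le3$. Pairwise independence gives $Ee_m^2=2\tau^2$. Outside a set of probability $\alpha/4$,
$$|S_3|+\sum e_m^2\le\frac{CJ\tau^2}{\alpha}\le\frac{C\ell^2}{\alpha N^2v^4}=Cv^{4-k}.$$
This bounds $S_3$. When $k=2$ it also gives $|S_2|\le Cv$ on $\Omega_n$, by the Cauchy–Schwarz inequality. Finally $ES_4\le\tau=o(v)$. $\square$

## 3. PRELIMINARY ESTIMATES

### 3.1. Two perturbations of the diffusion

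Fix an interior point $\theta$ and $\eta\in(0,1)$, and put
$$\delta=2\eta v,\qquad\theta'=\theta+\delta,\qquad K=\eta\ell/\delta^2 .\tag{3.1}$$
By (1.5) we have $K\delta\to\infty$ and $K/n\to0$, and also $K^2/n\to0$ if $k\le3$. If $k\ge4$, then $K/N$ does not depend on $n$.

Write $a=\sqrt{c(\theta,\cdot)}$, $a_1=\sqrt{c(\theta',\cdot)}$ and $s=\sqrt{a_1^2-a^2}$. By (HU) these functions are Lipschitz in $x$, uniformly in $n$, and $|a_1-a|+s^2\le C\delta$.

Let $X$ solve (1.1), and let $B$ be a Brownian motion independent of $(X_0,W)$. Define $\tilde X$, with $\tilde X_0=X_0$, by one of the equations
$$\begin{aligned}
\text{(A)}\qquad d\tilde X_t&=a_1(t,\tilde X_t)\,dW_t-K(\tilde X_t-X_t)\,dt,\\
\text{(B)}\qquad d\tilde X_t&=a(t,\tilde X_t)\,dW_t+s(t,\tilde X_t)\,dB_t-K(\tilde X_t-X_t)\,dt .
\end{aligned}$$
We use (A) if $k=2$ or $4$ divides $k$, and (B) otherwise. In both cases $\tilde X$ has the diffusion coefficient $c(\theta',\cdot)$. The restoring drift is the usual device of generalized couplings, see [4].

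Put $D=\tilde X-X$ and $V=(D_{i/n}/\sqrt\rho)_{0\le i\le n}$. Let $Z$ be an independent standard Gaussian vector, and let $Q$ be the law of $(X,U)$ with $U=V+Z$. Under $Q$ the path has the law $P_\theta$, whereas
$$Y_i=\tilde X_{i/n}+\sqrt\rho\,Z_i.\tag{3.2}$$
The law $Q$ need not belong to $\mathcal P_{n,k}(\theta)$. It will be modified in Section 5.

In case (A), $V$ is a function of $X$. We set $\omega=\delta^2$ and $V^\circ=V$, and we let $\mathcal G$ be the trivial $\sigma$-field.

In case (B), we set $\omega=\delta$, $\mathcal G=\sigma(X)$ and
$$V_i^\circ=D^\circ_{i/n}/\sqrt\rho,\qquad D_t^\circ=\int_0^te^{-K(t-u)}s(u,X_u)\,dB_u.$$
Then $V^\circ$ is centered Gaussian given $X$.

In both cases we put $\Sigma_{ij}=E(V_i^\circ V_j^\circ\mid\mathcal G)$.

### 3.2. Inequalities

Below, $|\cdot|$ is the Euclidean norm, and the norm of a matrix is its operator norm.

**Lemma 3.1.** *For large $n$,*
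$$EV_i^4\le C\Big(\frac\omega{K\rho}\Big)^2,\qquad|\Sigma_{ij}|\le\frac{C\omega}{K\rho}\,e^{-K|i-j|/n},\qquad E|V-V^\circ|^2\le\frac{CN^2\omega}{K^2}.\tag{3.3}$$

*Proof.* We have $dD=-KD\,dt+dM$ for a martingale $M$ with $d\langle M\rangle\le C(\omega+D^2)dt$. For $p=2,4$, Itô's formula gives
$$\frac d{dt}ED_t^p\le-(pK-C)ED_t^p+C\omega ED_t^{p-2}.$$
Since $K\to\infty$, it follows that
$$ED_t^2\le C\omega/K,\qquad ED_t^4\le C(\omega/K)^2.\tag{3.4}$$
This proves the first claim.

In case (A), $E(D_tD_u)=e^{-K(u-t)}ED_t^2$ for $t\le u$. In case (B), the same identity holds for $D^\circ$ conditionally on $X$, and $E((D_t^\circ)^2\mid X)\le C\delta/K$. This proves the second claim.

Finally, in case (B), $d(D-D^\circ)=-K(D-D^\circ)dt+dM'$ with $d\langle M'\rangle\le CD^2dt$. Hence $E(D_t-D_t^\circ)^2\le C\delta/K^2$, which gives the third claim. $\square$

Summing in (3.3), and using $K\le n$, we get
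$$\|\Sigma\|\le\frac{CN^2\omega}{K^2},\quad \operatorname{tr}\Sigma\le\frac{CN^2\omega}{K},\quad\operatorname{tr}\Sigma^2\le\frac{CN^4\omega^2}{K^3},\quad\sum_i\big(EV_i^4+\Sigma_{ii}^2\big)\le\frac{CN^4\omega^2}{nK^2}.\tag{3.5}$$

**Lemma 3.2.** *For large $n$, the Kullback divergence of the law of $Y$ under $Q$ with respect to its law under $P^{\rm ind}_{n,\theta'}$ is at most $CK\delta^2=C\eta\ell$.*

*Proof.* By (3.2) it suffices to bound the divergence of the law of $\tilde X$ with respect to $P_{\theta'}$. We use the standard consequence of Girsanov's theorem: if $d\tilde X=\beta_t\,dt+a_1(t,\tilde X_t)\,d\bar W$ in some filtration, with $\bar W$ a Brownian motion, then this divergence is at most $\frac1{2\varepsilon}E\int_0^1\beta_t^2dt$. In case (A), take $\beta=-KD$ and apply (3.4).

In case (B) that bound is too weak, and we pass to the filtration of $\tilde X$. Write $d\tilde X=-KD\,dt+a_1\,d\tilde W$, where $d\tilde W=(a\,dW+s\,dB)/a_1$ and the coefficients are evaluated at $(t,\tilde X_t)$. Then
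$$g_t:=\frac{d\langle M,\tilde W\rangle_t}{dt}=\frac{(a-a(t,X_t))\,a+s^2}{a_1},\qquad |g_t|\le C(|D_t|+\delta).$$
Let $\pi_t$ denote conditional expectation given $(\tilde X_u)_{u\le t}$. The general filtering equation [10, Theorem 8.1] applies, since $a_1$ is Lipschitz and nondegenerate and $D$ has bounded fourth moments. It gives a Brownian motion $\bar W$ of the filtration of $\tilde X$ such that
$$d\tilde X_t=-K\pi_t(D)\,dt+a_1\,d\bar W_t,\qquad d\pi_t(D)=-K\pi_t(D)\,dt+\psi_t\,d\bar W_t,$$
where
$$\psi_t=\pi_t(g)-\frac K{a_1}\big(\pi_t(D^2)-\pi_t(D)^2\big).$$
By (3.4) and $K\delta\to\infty$,
$$E\psi_t^2\le C\big(\delta^2+ED_t^2+K^2ED_t^4\big)\le C\delta^2 .$$
As $D_0=0$, we deduce that $E\pi_t(D)^2\le C\delta^2/K$. Now take $\beta_t=-K\pi_t(D)$. $\square$

## 4. SIGNS AND HERMITE EXPANSIONS

We shall obtain exact $k$-wise independence by keeping the absolute values of the errors independent and acting only on their signs.

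Let $\gamma$ be the standard Gaussian law on $\mathbb R^{n+1}$, and let $\|\cdot\|_2$ be the norm of $L^2(\gamma)$. Write $U_i=T_i\xi_i$, with $T_i=|U_i|$ and $\xi_i=\pm1$. For fixed $T$, any function of $U$ is a multilinear polynomial in $\xi$. Let $\Pi_d$ be the orthogonal projection which keeps the terms of degree at most $d$. It commutes with multiplication by bounded functions of $T$.

Every square integrable function of $d$ coordinates belongs to the range of $\Pi_d$. Hence
$$h\ge0,\quad \Pi_dh=1\quad\Longrightarrow\quad\text{under }h\,d\gamma\text{ the }U_i\text{ are }d\text{-wise independent and }\mathcal N(0,1).\tag{4.1}$$

Correcting a law on the cube by mixing it with another one is an idea from [1]. The next lemma adapts the duality argument of O'Donnell and Zhao [14].

**Lemma 4.1.** *Let $f\in L^2(\gamma)$ and $b>0$. There are a set $G\in\sigma(T)$ and a function $\Phi$ such that*
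$$\gamma(G^c)\le\|\Pi_df\|_2^2/b^2,\qquad|\Phi|\le e^db,\qquad\Pi_d\Phi=\Pi_d(f1_G).$$
*If $f$ depends measurably on a parameter, so do $G$ and $\Phi$.*

*Proof.* Let $G$ be the set of those $T$ for which $(\Pi_df)(T,\cdot)$ has $L^2$-norm at most $b$ on the uniform cube. Markov's inequality gives the first claim. Put $\Phi=0$ outside $G$.

A polynomial $F$ of degree at most $d$ on the cube satisfies $\|F\|_{L^2}\le e^d\|F\|_{L^1}$ [13, Theorem 9.22]. So for $T\in G$, the functional $F\mapsto\langle f(T,\cdot),F\rangle$ on these polynomials has norm at most $e^db$ with respect to $L^1$. By the Hahn–Banach theorem it is represented by a function $\Phi(T,\cdot)$ bounded by $e^db$. Choosing among such functions the one of least $L^2$-norm gives measurability. $\square$

We use the lemma as follows. Let $f\ge0$ satisfy $\|\Pi_0f\|_2\le2$ and $\|\Pi_df\|_2\le A$, where $A\ge1$. Take $b=100A$ and $\lambda=1/(e^db)$. Then $h=1+\lambda(f1_G-\Phi)$ satisfies
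$$\Pi_dh=1,\qquad\lambda f1_G\le h\le2+f,\qquad\int_{G^c}f\,d\gamma\le\|\Pi_0f\|_2\,\gamma(G^c)^{1/2}\le\frac1{50}.\tag{4.2}$$

The next lemma accounts for the integer parts in (1.3). Densities are taken with respect to $\gamma$.

**Lemma 4.2.** *(a) If $f$ is the density of $\frac12\mathcal N(y,I)+\frac12\mathcal N(-y,I)$, then*
$$\|\Pi_df\|_2^2\le1+\sum_{1\le l\le d/2}|y|^{4l}+2e^{|y|^2}\sum_iy_i^4 .$$
*(b) Let $\Sigma$ be a covariance matrix with $\|\Sigma\|\le1/4$. If $f$ is the density of $\frac12\mathcal N(0,I+\Sigma)+\frac12\mathcal N(0,I-\Sigma)$, then*
$$\|\Pi_df\|_2^2\le1+C_d\sum_{1\le l\le d/4}(\operatorname{tr}\Sigma^2)^{2l}+6e^{2\operatorname{tr}\Sigma^2}\sum_i\Sigma_{ii}^2 .$$

*Proof.* Expand in the orthonormal Hermite basis, indexed by $\beta\in\mathbb N^{n+1}$. The projection $\Pi_d$ keeps the multi-indices with at most $d$ odd entries. Such a multi-index either has total degree at most $d$, or has an entry at least $2$.

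Let $\zeta=y$ in (a), and let $\zeta\sim\mathcal N(0,\Sigma)$ in (b). The density of $\zeta+Z$ has the coefficients $E\zeta^\beta/\sqrt{\beta!}$. In (a), averaging over $\pm y$ retains just the coefficients of even total degree. In (b), the generating function $E\exp(\langle t,U\rangle-|t|^2/2)$ equals $\exp(\pm\langle t,\Sigma t\rangle/2)$ under the two laws. So averaging retains just the coefficients whose total degree is a multiple of $4$.

Let $\zeta'$ be an independent copy of $\zeta$. The squares of the coefficients of total degree $m$ sum to $E\langle\zeta,\zeta'\rangle^m/m!$. This is at most $|y|^{2m}$ in (a). It is at most $C_m(\operatorname{tr}\Sigma^2)^{m/2}$ in (b), because $\langle\zeta,\zeta'\rangle$ is then a centered Gaussian quadratic form with variance $\operatorname{tr}\Sigma^2$. This gives the first two terms of each bound.

Put $r_i=\zeta_i\zeta_i'$. The multi-indices with an entry at least $2$ contribute at most
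$$\sum_iE\Big[(e^{r_i}-1-r_i)\,e^{\sum_{j\ne i}r_j}\Big]\le\sum_iE\Big[r_i^2\Big(e^{\sum_jr_j}+e^{\sum_{j\ne i}r_j}\Big)\Big].$$
Here sums and expectations may be interchanged, since $Ee^{\sum|r_j|}\le(Ee^{|\zeta|^2/2})^2<\infty$. This proves (a).

For (b), apply the Cauchy–Schwarz inequality with $Er_i^4=9\Sigma_{ii}^4$ and
$$Ee^{2\sum_jr_j}=\det(I-4\Sigma^2)^{-1/2}\le e^{4\operatorname{tr}\Sigma^2}.$$
The last bound also holds when one coordinate is deleted. $\square$

For $k\le3$ we need a correction controlled by an operator norm. It uses the sine transform familiar from Krivine's work [8].

**Lemma 4.3.** *If $H$ is a symmetric matrix with zero diagonal and $\|H\|\le1/2$, there is a law on the cube, invariant under $\xi\mapsto-\xi$, with $E\xi_i\xi_j=H_{ij}$ for $i\ne j$.*

*Proof.* The entrywise $m$-th power of $H$ has norm at most $\|H\|^m$. Hence the matrix $(\sin(\pi H_{ij}/2))$ has norm at most $\sinh(\pi/4)<1$, and adding $I$ to it gives a correlation matrix. Take the signs of a centered Gaussian vector with this covariance, and apply the arcsine formula. $\square$

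## 5. CONSTRUCTION OF THE ERRORS

The cost of making $Q$ $k$-wise independent is measured by
$$\Lambda=\begin{cases}N^2\omega/K^2&\text{if }k=2,3,\\ (N^2\delta^2/K)^{(k-2)/2}&\text{if }4\text{ divides }k,\\ (N^4\delta^2/K^3)^q&\text{otherwise.}\end{cases}$$
By (3.1), in the four cases of (1.3) the product $\alpha\Lambda$ equals
$$64\eta^4,\qquad32\eta^3,\qquad(16\eta^3)^{(k-2)/2},\qquad(256\eta^5)^q$$
respectively. Thus
$$\Lambda\text{ does not depend on }n,\qquad\Lambda\le C\eta/\alpha.\tag{5.1}$$
The last bound in (3.5) is therefore of order $K^2/n$ if $k\le3$, of order $1/n$ if $4$ divides $k$, and of order $K/n$ otherwise. In all cases there is a deterministic sequence $\epsilon_n$ with
$$\sum_i\big(EV_i^4+\Sigma_{ii}^2\big)\le\epsilon_n\to0.\tag{5.2}$$

**Proposition 5.1.** *For all large $n$ there is $P_n\in\mathcal P_{n,k}(\theta)$ such that, for every event $F$,*
$$P_n(F)\ge\frac{Q(F)-1/4}{C(1+\Lambda)}.\tag{5.3}$$

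*Proof.* **1) Suppose that $k\ge5$ is not a multiple of $4$.** We are in case (B), and $N^2\delta/K^2\to0$.

Let $Q^\circ$ be the law of $(X,V^\circ+Z)$. Its total variation distance to $Q$ is at most $E|V-V^\circ|$, which tends to $0$ by (3.3). Under $Q^\circ$, the conditional law of $U$ given $X=x$ is $\mathcal N(0,I+\Sigma(x))$. By (3.5), $\|\Sigma(x)\|\to0$ uniformly in $x$.

Let $f_x$ be the density in Lemma 4.2(b) for the matrix $\Sigma(x)$. By (3.5) and (5.2), for large $n$ and all $x$,
$$\|\Pi_0f_x\|_2\le2,\qquad\|\Pi_kf_x\|_2\le A:=C(1+\Lambda).$$
Let $h_x$ be given by (4.2) with $d=k$, and put $P_n=P_\theta(dx)\,h_x\,d\gamma$. By (4.1), the errors are $k$-wise independent and $\mathcal N(0,1)$ conditionally on $X$. So $P_n\in\mathcal P_{n,k}(\theta)$. Moreover
$$P_n(F)\ge\lambda\Big(\frac12Q^\circ(F)-\frac1{50}\Big),$$
and (5.3) follows.

**2) Suppose that $4$ divides $k$.** We are in case (A), and $N^2\delta^2/K$ does not depend on $n$.

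Set $y(X)=V$ if $|V|^2\le40\operatorname{tr}\Sigma$ and $\sum V_i^4\le\sqrt{\epsilon_n}$, and $y(X)=0$ otherwise. By Markov's inequality, $y(X)\ne V$ with probability at most $1/20$ for large $n$. Let $f_x$ be the density in Lemma 4.2(a) for the vector $y(x)$. The largest even integer not exceeding $k-1$ is $k-2$. So for large $n$ and all $x$,
$$\|\Pi_0f_x\|_2\le2,\qquad\|\Pi_{k-1}f_x\|_2\le A:=C(1+\Lambda).$$
Let $h_x$, $G_x$ and $\lambda$ be given by (4.2) with $d=k-1$. Under $P_\theta(dx)h_x\,d\gamma$, the path and any $k-1$ errors are independent. A second correction will make any $k$ errors independent, at the cost of only a constant factor.

Put $\bar f=\int f_x\,P_\theta(dx)$ and $\bar h=\int h_x\,P_\theta(dx)$. With $X'$ an independent copy of $X$,
$$\|\bar f\|_2^2=E\cosh\langle y(X),y(X')\rangle .$$
This scalar product is bounded uniformly in $n$. Its second moment is at most
$$\operatorname{tr}\Sigma^2\le C(N^2\delta^2/K)^2/K\to0.$$
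Hence $\|\bar f\|_2\le2$ for large $n$, and $\|\bar h\|_2\le4$ by (4.2).

Apply Lemma 4.1 to $\bar h$ with $d=k$ and $b=400$, and call the resulting set and function $G'$ and $\Phi'$. Put $\lambda'=1/(400e^k)$ and
$$h_x'=1+\lambda'(h_x1_{G'}-\Phi')\ \ge\ \lambda\lambda' f_x1_{G_x\cap G'}.$$
We have $\Pi_{k-1}(h_x1_{G'})=1_{G'}=\Pi_{k-1}\Phi'$, and so $\Pi_{k-1}h'_x=1$. By the choice of $\Phi'$ we also have $\Pi_k\int h_x'\,P_\theta(dx)=1$. Therefore (4.1) shows that $P_n=P_\theta(dx)\,h_x'\,d\gamma$ belongs to $\mathcal P_{n,k}(\theta)$.

Finally, $\int_{G'^c}\bar f\,d\gamma\le2\cdot4/400=1/50$. Hence
$$P_n(F)\ge\lambda\lambda'\Big(\frac12\Big(Q(F)-\frac1{20}\Big)-\frac2{50}\Big),$$
which implies (5.3).

**3) Suppose that $k=2$ or $k=3$.** Let the $T_i$ be independent half-normal variables, independent of $(X,V,V^\circ)$. Given all these variables, choose independent signs $\xi_i$ with means $\mu_i=\tanh(T_iV_i)$. Let $Q^*$ be the law of $(X,(T_i\xi_i)_i)$.

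Given $V_i=y$, the variable $T_i\xi_i$ has the density $1+\tanh(yu)$ with respect to $\mathcal N(0,1)$. The likelihood ratio of $\mathcal N(y,1)$ with respect to this law is $e^{-y^2/2}\cosh(yu)$, and its second moment is $\cosh(y^2)$. The corresponding Kullback divergence is thus at most $\log\cosh(y^2)\le y^4/2$. By (5.2) and Pinsker's inequality, the total variation distance between $Q$ and $Q^*$ tends to $0$.

Let $H$ have zero diagonal and the entries
$$H_{ij}=E(\xi_i\xi_j\mid\mathcal G,T)=E(\mu_i\mu_j\mid\mathcal G,T),\qquad i\ne j.$$
We now bound $\|H\|$. Write $\mu_i=T_iV_i^\circ+w_i$. Since $|\tanh y-y|\le y^2$, (3.3) and (5.2) give $E|w|^2\le C(1+\Lambda)$. Deleting the diagonal of a nonnegative definite matrix does not increase its norm, so
$$\|H\|\le2\|(T_i\Sigma_{ij}T_j)\|+2E(|w|^2\mid\mathcal G,T).$$
The matrix $(T_i\Sigma_{ij}T_j)$ has the same eigenvalues as $(\Sigma_{ij}T_j^2)$. By (3.3), its norm is at most
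$$\frac{C\omega}{K\rho}\,\max_i\sum_je^{-K|i-j|/n}\,T_j^2 .$$
Each of these sums has mean at most $Cn/K$ and fourth central moment at most $C(n/K)^2$. Their maximum is therefore at most $Cn/K$, except with probability $CK^2/n\to0$. Consequently, for a suitable $A=C(1+\Lambda)$ and large $n$, the event $G=\{\|H\|\le A\}$ has probability at least $9/10$.

We define $P_n$ by keeping the law of $(X,T)$ and specifying the conditional law of the signs. Let $\nu$ be their conditional law given $(X,T)$ under $Q^*$, and let $\nu^-$ be its image under $\xi\mapsto-\xi$. On $G$, let $\nu'$ be the law given by Lemma 4.3 for the matrix $-H/(2A)$, and draw the signs from
$$\frac{\frac12\nu+\frac12\nu^-+2A\,\nu'}{1+2A}.$$
Outside $G$, draw independent uniform signs.

Given $(X,T)$, every product of an odd number of signs has mean zero. Given $\mathcal G$ and $T$, every product of two distinct signs has mean zero.

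- If $k=3$, then $\mathcal G=\sigma(X)$. So the errors are $3$-wise independent and $\mathcal N(0,1)$ given $X$.
- If $k=2$, each error is $\mathcal N(0,1)$ given $X$, and the errors are pairwise independent.

In both cases $P_n\in\mathcal P_{n,k}(\theta)$. Moreover
$$P_n(F)\ge\frac{Q^*(F)-1/10}{2(1+2A)},$$
and (5.3) follows. $\square$

## 6. PROOF OF THE THEOREMS AND OF REMARKS 2–4

**1) Theorem 1.2.** Choose $\eta$ so small that the divergence in Lemma 3.2 is at most $\ell/4$. By (5.1), after decreasing $\eta$ and taking $\alpha_0<1/16$ small enough, the constant of (5.3) satisfies
$$4C(1+\Lambda)<1/\alpha\qquad\text{for all }\alpha\le\alpha_0.$$
Given an estimator, let $F=\{|\hat\theta_n-\theta|\ge\eta v\}$.

If $Q(F)\ge1/2$, then (5.3) gives $P_n(F)>\alpha$.

Otherwise $Q(F^c)>1/2$. The data processing inequality for the indicator of $F^c$ gives
$$\frac\ell4\ge Q(F^c)\log\frac1{P^{\rm ind}_{n,\theta'}(F^c)}-\log2 .$$
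Hence $P^{\rm ind}_{n,\theta'}(F^c)\ge\sqrt\alpha/4>\alpha$. On $F^c$ we have $|\hat\theta_n-\theta'|>\eta v$, so the second inequality of (1.4) holds. $\square$

**2) Theorem 1.1.** The upper bound is Proposition 2.1. Since $P^{\rm ind}_{n,\theta'}\in\mathcal P_{n,k}(\theta')$, Theorem 1.2 gives $R_{n,k}(\alpha)\ge\eta v_n(\alpha)$. $\square$

**3) The remarks.** Let $k\ge4$. The number $x_\alpha=\eta v_n(\alpha)/u_n$ does not depend on $n$, and it is at least $\eta\,\alpha^{-1/p_k}\ell^{1/4}$. By (1.4), the lower limit of the minimax risk in Remark 2 is at least $\alpha x_\alpha^p$. If $p\ge p_k$, this tends to infinity as $\alpha\to0$.

For an estimator as in Remark 3, regularity shows that the second probability in (1.4) has upper limit at most $2e^{-x_\alpha^2/C}$. Fix $\alpha$ so small that this is less than $\alpha$. Then the first inequality of (1.4) holds for all large $n$, which excludes convergence under $P_n$ to the same limit law.

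Finally, under the conditions of Remark 4 we are in case (B), and $V=V^\circ$ is independent of $X$. The densities $h_x$ in Step 1 of the proof of Proposition 5.1 then do not depend on the path. Neither do $G$, $\nu$ and $\nu'$ in Step 3. So $U$ is independent of $X$ under $P_n$.
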